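# ACTIVE LEARNING: SAMPLING CLOSEST TO THE DECISION BOUNDARY FAILS WITH THREE CLASSES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The standard form of uncertainty sampling queries the sample closest to the decision boundary and then retrains. Its use in multiclass problems is motivated by the exponential label savings known for two classes. This paper proves that the savings are lost with three classes. The data are uniform on the sphere, the labels are linear and noiseless, and the learner returns the exact maximum-margin classifier. Closeness may be measured by distance, by logit gap, or by the least probable disagreement region (LPDR). In the plane, the number of labels needed to reach a *fixed* small error grows at least linearly with the pool size, and with an unlimited pool the algorithm is almost surely inconsistent. In every higher dimension, with an unlimited pool, its cumulative error grows at least at the rate of random sampling. This happens with positive probability near every nondegenerate target, and with probability close to one on an open set of targets.

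## 1 INTRODUCTION

Active learning with support vector machines alternates two steps: fit the maximum-margin classifier, and query the unlabeled sample nearest to its boundary (Tong & Koller, 2001). Boundary-seeking rules are widely used for multiclass problems (Scheffer et al., 2001; Joshi et al., 2009). The usual theoretical support is the result of Balcan et al. (2007) that sampling near the boundary learns a halfspace on the sphere with exponentially fewer labels than random sampling.

Anonymous (n.d.) identifies the measurement of closeness as the obstacle to carrying this success over to many classes. That work introduces LPDR as the measure, and a disagree ratio under Gaussian weight perturbation as a proxy for it. The proposal raises a prior question. If closeness could be evaluated exactly, would querying the closest sample give the exponential improvement?

This paper shows that the answer is no, already for three classes. A three-class linear classifier has three pairwise boundaries, but their positions determine its weights up to a single scale. Once one boundary is known more precisely than the others, it sets that scale. Margin maximization then pushes the other two boundaries against their nearest labeled samples. A query on either of them moves it by roughly the current margin. Meanwhile, queries on the first boundary shrink the margin so quickly that these moves have a small sum. The contributions are as follows.

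1. In the plane, the algorithm needs $\Omega(m)$ labels to reach a fixed small error, where $m$ is the pool size. For $m=\infty$ its error almost surely stays bounded away from zero (Theorem 1).
2. In every dimension $d\ge3$, with $m=\infty$ and $n$ initial labels, the errors of the first $T$ classifiers sum to $\Omega(\log(1+T/n))$. The probability is bounded below uniformly in large $n$, and is close to one for an open set of targets (Theorem 2).
3. The proof of Theorem 2 rests on a superpolynomial convergence bound for random cuts through approximate Chebyshev centers (Theorem 3).

## 2 RELATED WORK

*Margin-based algorithms* (Balcan et al., 2007; Balcan & Long, 2013) obtain exponential savings for two classes by sampling from a band whose width follows a prescribed schedule. Raj & Bach (2022) prove convergence of a randomized multiclass uncertainty rule with gradient updates, under a margin assumption. Neither analysis covers greedy queries with full retraining. LPDR was developed further as the *least disagree metric* by Cho et al. (2024).

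*Known failures* of uncertainty sampling come from missed clusters (Dasgupta & Hsu, 2008), local minima of the zero-one loss (Mussmann & Liang, 2018), or budgets that are small relative to the dimension (Tifrea et al., 2023). None of these is present here. The model is correct, and the initial classifier may be arbitrarily accurate.

*Lower bounds for particular learners* are the closest in spirit. Dasgupta et al. (2005) show that the standard perceptron update is slow under any query rule. Diakonikolas et al. (2026) show that the passive multiclass perceptron can be slow on Gaussian data. The learner studied here solves its optimization problem exactly and attains the usual passive rate on random samples.

*Cutting-plane methods* are related to the rule of Tong and Koller through the Chebyshev center (Elzinga & Moore, 1975; Louche & Ralaivola, 2015). The use of a random target below follows Freund et al. (1997). Mean width was used as a potential by Manselli & Pucci (1991) to bound the length of descent curves.

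## 3 SAMPLING CLOSEST TO THE DECISION BOUNDARY

### 3.1 Definitions

Let $\mathcal D$ be the uniform distribution on the unit sphere of $\mathbb R^d$. For $W=(w_1,w_2,w_3)$, let $h_W(x)=\arg\max_i\langle w_i,x\rangle$. Call $W$ *regular* if $w_1,w_2,w_3$ form a nondegenerate triangle. The decision boundary then consists of three half great spheres, called *facets* 12, 13 and 23. The spherical distance from $x$ to the boundary is denoted by $\operatorname{dist}_W(x)$.

The disagree metric and the LPDR are

$$\rho(W,W')=\mathbb P_{X\sim\mathcal D}[h_W(X)\ne h_{W'}(X)],\qquad L_W(x)=\inf\{\rho(W,W'):h_{W'}(x)\ne h_W(x)\}.$$

A labeled sample $(x,y)$ contributes two *constraints*, the linear functions $W\mapsto\langle w_y-w_j,x\rangle$ for $j\neq y$. Let $\mu(W)$ be the least value of all constraints. The *maximum-margin classifier* maximizes

$$\mu(W)/\|W\|,\qquad \|W\|^2:=\sum_{i<j}|w_i-w_j|^2 .$$

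For centered weights $\|W\|^2=3\sum_i|w_i|^2$, so this is the hard-margin machine of Crammer & Singer (2001). It is also the limiting direction of gradient descent on the cross-entropy loss for almost all separable datasets (Soudry et al., 2018).

### 3.2 The Algorithm

As in Anonymous (n.d.), a fresh pool of size $m$ is drawn at each step. The query size is one.

> **Algorithm 1** Closest-sample querying
>
> **Input:** initial labeled set $\mathcal L_0$, pool size $m$
>
> **for** $t=0,1,2,\dots$ **do**
> 1. Let $W_t$ be the maximum-margin classifier on $\mathcal L_t$.
> 2. Draw $m$ samples from $\mathcal D$ and select the one, $x_t$, closest to the boundary of $W_t$.
> 3. Set $\mathcal L_{t+1}=\mathcal L_t\cup\{(x_t,h_{W^*}(x_t))\}$.

Here $W^*$ is the target, which the algorithm sees only through labels. Write $\operatorname{err}_t=\rho(W_t,W^*)$.

### 3.3 Measures of Closeness

The results do not depend on the choice among the usual measures. Call a selection rule *$\Lambda$-greedy* if

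$$\operatorname{dist}_{W_t}(x_t)\le\Lambda\Big(\min_{x\in\text{pool}}\operatorname{dist}_{W_t}(x)+\frac1m\Big).$$

For $m=\infty$, a *$\Lambda$-boundary rule* draws $x_t$ from the boundary itself. Its conditional density, relative to the uniform distribution on the boundary, must lie in $[1/\Lambda,\Lambda]$.

**Proposition 1** *On a compact set of regular classifiers, each of the following rules is $\Lambda$-greedy for some $\Lambda$:*

- *smallest distance to the boundary;*
- *smallest LPDR;*
- *smallest gap between the top two logits;*
- *largest disagree ratio $\mathbb P[h_{W+\sigma Z}(x)\ne h_W(x)]$, where $Z$ is standard Gaussian and $\sigma$ satisfies $\mathbb E\rho(W+\sigma Z,W)=1/m$.*

*For the first two rules on acute triangles, $\Lambda$ depends only on $d$. Every weak limit, as $m\to\infty$, of the query distribution of a $\Lambda$-greedy rule satisfies the bounds of a $\Lambda'$-boundary rule, where $\Lambda'=\Lambda'(d,\Lambda)$.*

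See Appendix A.1 for the proof.

## 4 FAILURE WITH THREE CLASSES

### 4.1 Inconsistency in the Plane

For $d=2$ the facets are three rays, with angles $\phi=(\phi_1,\phi_2,\phi_3)$. Ray $e$ is perpendicular to one side of the triangle. Let $\omega_e(\phi)$ be the length of that side divided by $\|W\|$. By the law of sines, $\omega_e$ is analytic in $\phi$.

Call $W$ *generic* if $\partial\omega_e/\partial\phi_f\ne0$ for all $e\ne f$. This holds for the equilateral triangle, and hence for almost every $W$.

**Theorem 1** *Let $d=2$ and let $\bar W$ be generic. There is $\zeta>0$ with the following property. Draw the angles of $W^*$ from any density supported within $\zeta$ of those of $\bar W$. Let the initial samples be any fixed finite set meeting every arc of length $\zeta$. Then:*

1. *(finite pools) For all $\Lambda\ge1$ and $\delta>0$ there is $\epsilon>0$ such that, for every $m$ and every $\Lambda$-greedy rule,*
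$$\mathbb P[\operatorname{err}_t\ge\epsilon\ \text{ for all }t\le\epsilon m]\ge1-\delta .$$
2. *(unlimited pool) For every boundary rule, $\inf_t\operatorname{err}_t>0$ almost surely.*

The proof is given in Appendix A.2. Random sampling reaches the same error $\epsilon$ with a number of labels that does not depend on $m$. Enlarging the pool therefore makes Algorithm 1 worse than random sampling by an unbounded factor. The learning problem itself is easy, since three bisections solve it with $O(\log(1/\epsilon))$ labels.

### 4.2 No Improvement in Rate in Higher Dimensions

For $d\ge3$ the three facets meet. A query near their junction occasionally returns the third class, and this corrects a stalled facet. The next theorem shows that such corrections give at best the passive rate.

Let $\bar W$ be regular. Number the classes so that $\bar w_1\bar w_2$ is the shortest side, and scale so that $e=\bar w_1-\bar w_2$ is a unit vector. Let $\kappa$ be the ratio of the shortest side to the longest. Classifiers near $\bar W$ have unique coordinates $W=(u,b)$ with

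$$a:=w_1-w_2=e+u,\quad u\perp e,\qquad b:=w_3-w_1,\qquad b':=w_3-w_2=a+b .$$

**Theorem 2** *Let $d\ge3$ and $\Lambda\ge1$, and let $\Omega$ be a sufficiently small ball about $\bar W$ in these coordinates. Draw $W^*$ uniformly from $\Omega$, let $\mathcal L_0$ consist of $n$ random samples, and use any $\Lambda$-boundary rule.*

1. *(every regular $\bar W$) There are $p,c,C>0$ such that, for all sufficiently large $n$, the following holds with probability at least $p$. For all $T\ge1$,*
$$\sum_{t<T}\operatorname{err}_t\ge c\log\Big(1+\frac Tn\Big)\qquad\text{and}\qquad \operatorname{err}_T\ge\frac cn\,e^{-C\log^3(T+2)} .\tag{1}$$
2. *(two similar classes) For every $\delta>0$ there is $\kappa_0=\kappa_0(d,\Lambda,\delta)>0$ such that one may take $p=1-\delta$ whenever the triangle $\bar W$ is acute and $\kappa\le\kappa_0$.*

The proof is given in Appendix A.3. Random sampling has error of order $1/(n+t)$, which sums to order $\log(1+T/n)$. The first bound in Eq. 1 thus excludes any rate $o(1/t)$. The second excludes exponential accuracy at every large time, so selecting a good iterate does not recover it. In part 2 each class has probability at least $1/4$, so the failure is not caused by a rare class.

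The proof uses the lower density bound only on facet 12. For the logit gap, the limiting density on facet $ij$ is proportional to $1/|w_i-w_j|$. Hence part 2 applies to distance, LPDR and logit gap with $\kappa_0$ depending only on $d$ and $\delta$.

### 4.3 Convergence of the Leading Facet

Two facets stall because the third converges quickly. In the plane this convergence is bisection. In higher dimensions the version space can become a long thin needle, along which its Chebyshev center advances slowly. The following theorem controls these episodes. Let $\nu$ be the uniform probability on the unit sphere of $\mathbb R^k$.

**Theorem 3** *For $k\ge2$ and $\Lambda\ge1$ there is $\zeta>0$, and for $S\ge1$ and $\delta>0$ there is $K=K(k,\Lambda,S,\delta)$, with the following property. Let $(\mathcal F_t)$ be a filtration, $\tau$ a stopping time, and $U$ a random point of $\mathbb R^k$. Let $u_t$ be adapted points. Let $P_t$ be adapted convex bodies with diameters $\eta_t$ and inradii $r_t$, where $\eta_0\le Sr_0$. Suppose that for $t<\tau$:*

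1. *Given $\mathcal F_t$, the point $U$ is uniform on $P_t$.*
2. *The ball $B(u_t,r_t/4)$ lies in $P_t$.*
3. *Either $P_{t+1}=P_t$, or $P_t$ is cut by a hyperplane through $u_t$ with unit normal $\pm g_t$ and $P_{t+1}$ is the part containing $U$. For every symmetric Borel set $E$,*
$$\nu(E)/\Lambda-\zeta\le\mathbb P[\text{a cut is made and }g_t\in E\mid\mathcal F_t,U]\le\Lambda\nu(E).$$

*Then, with probability at least $1-\delta$, we have $\eta_t\le K\eta_0e^{-\log^4(t+2)}$ for all $t<\tau$.*

The proof is given in Appendix A.4. With two classes there is only one facet, and Theorem 3 gives superpolynomial convergence of the whole classifier under the corresponding hypotheses.

## 5 CONCLUSION

An exact measure of closeness does not extend the binary success of uncertainty sampling to three classes. Under maximum-margin retraining, progress on one part of the boundary stops progress on the others. In the plane this makes the algorithm inconsistent. In higher dimensions it can remove every improvement in rate.

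The results concern three linear classes and single queries. For $d\ge3$ they are proved only for the unlimited pool, and the probability in part 1 of Theorem 2 may be small. Whether that failure is almost sure remains open. The results do not conflict with the experiments of Anonymous (n.d.), whose pools are at most 100 times the query size. They suggest that a small pool can protect uncertainty sampling as well as reduce its cost.

## REFERENCES

Anonymous. Active learning: Sampling in the least probable disagreement region. Manuscript under double-blind review, n.d.

M.-F. Balcan, A. Broder, and T. Zhang. Margin based active learning. In *COLT*, 2007.

M.-F. Balcan and P. M. Long. Active and passive learning of linear separators under log-concave distributions. In *COLT*, 2013.

S. J. Cho, G. Kim, J. Lee, J. Shin, and C. D. Yoo. Querying easily flip-flopped samples for deep active learning. In *ICLR*, 2024.

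K. Crammer and Y. Singer. On the algorithmic implementation of multiclass kernel-based vector machines. *JMLR*, 2, 2001.

S. Dasgupta and D. Hsu. Hierarchical sampling for active learning. In *ICML*, 2008.

S. Dasgupta, A. T. Kalai, and C. Monteleoni. Analysis of perceptron-based active learning. In *COLT*, 2005.

I. Diakonikolas, G. Iakovidis, and M. Ma. Polynomial-time robust multiclass linear classification under Gaussian marginals. arXiv:2605.21428, 2026.

J. Elzinga and T. G. Moore. A central cutting plane algorithm for the convex programming problem. *Mathematical Programming*, 8, 1975.

Y. Freund, H. S. Seung, E. Shamir, and N. Tishby. Selective sampling using the query by committee algorithm. *Machine Learning*, 28, 1997.

A. J. Joshi, F. Porikli, and N. Papanikolopoulos. Multi-class active learning for image classification. In *CVPR*, 2009.

U. Louche and L. Ralaivola. From cutting planes algorithms to compression schemes and active learning. arXiv:1508.02986, 2015.

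P. Manselli and C. Pucci. Maximum length of steepest descent curves for quasi-convex functions. *Geometriae Dedicata*, 38, 1991.

S. Mussmann and P. Liang. Uncertainty sampling is preconditioned stochastic gradient descent on zero-one loss. In *NeurIPS*, 2018.

A. Raj and F. Bach. Convergence of uncertainty sampling for active learning. In *ICML*, 2022.

T. Scheffer, C. Decomain, and S. Wrobel. Active hidden Markov models for information extraction. In *IDA*, 2001.

D. Soudry, E. Hoffer, M. S. Nacson, S. Gunasekar, and N. Srebro. The implicit bias of gradient descent on separable data. *JMLR*, 19, 2018.

A. Tifrea, J. Clarysse, and F. Yang. Margin-based sampling in high dimensions: When being active is less efficient than staying passive. In *ICML*, 2023.

S. Tong and D. Koller. Support vector machine active learning with applications to text classification. *JMLR*, 2, 2001.

## A PROOFS OF THEOREMS

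The letters $c,C$ denote positive constants that may change from line to line. Ties in the target's labels have probability zero and are ignored.

### A.1 Proof of Proposition 1

**LPDR.** A suitable rotation of $W$, by an angle slightly larger than $\operatorname{dist}_W(x)$, changes the prediction at $x$. It changes predictions only within that angle of the boundary. Hence $L_W(x)\le C\operatorname{dist}_W(x)$.

For the converse, take a cap about the center of facet $ij$ on which $h_W\in\{i,j\}$. Wherever $\langle w_i-w_j,\cdot\rangle$ and $\langle w_i'-w_j',\cdot\rangle$ have opposite signs in this cap, $h_W$ and $h_{W'}$ differ. That set has measure at least a constant times the angle between the two normals. Thus

$$\angle(w_i-w_j,\;w_i'-w_j')\le C\rho(W,W').\tag{2}$$

If $w_i'=w_j'$, one class is never predicted and $\rho(W,W')\ge c$ directly. If $h_W(x)=i$ and $h_{W'}(x)=j$, then $x$ lies between the two hyperplanes, so $\operatorname{dist}_W(x)\le C\rho(W,W')$. Hence $L_W\asymp\operatorname{dist}_W$. For an acute triangle every class occupies a sector wider than $\pi/2$, so the constants depend only on $d$.

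**Logit gap and disagree ratio.** The gap $\Delta(x)$ is comparable to $\|W\|\operatorname{dist}_W(x)$. Let $Q$ be the Gaussian tail function. The disagree ratio lies between $Q(\Delta/(\sqrt2\sigma))$ and twice that value. Since $Q(s+1)<Q(s)/2$ for $s\ge0$, its maximizer has gap at most $\min\Delta+\sqrt2\sigma$. Integrating the lower bound over $x$ shows that the calibration forces $\sigma\le C\|W\|/m$ for large $m$. For bounded $m$ every rule is greedy.

**Limits.** We have $\mathbb P[\operatorname{dist}_W(X)\le s]\asymp s$ for $s\le1$. A pool point at distance $s$ can be selected only if all others have distance at least $s/\Lambda-1/m$. A point at distance at most $1/m$ must be selected if all others have distance greater than $2\Lambda/m$. For large $m$, the density $f$ of the query therefore satisfies

$$cm\,\mathbb I[\operatorname{dist}_W(x)\le1/m]\le f(x)\le Cm\,e^{-cm\operatorname{dist}_W(x)} .\tag{3}$$

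Letting $m\to\infty$ proves the last claim. ∎

### A.2 Proof of Theorem 1

Both parts are proved together, with $1/m=0$ for a boundary rule. If $m<1/\epsilon$, only $t=0$ is involved, and $\operatorname{err}_0>0$ almost surely. So we may assume that $m$ is large.

Let $o_t$ be the distance from $x_t$ to the nearest ray. By Eq. 3, its conditional expectation is at most $C/m$. Also, for each ray, $x_t$ lies within $1/m$ of that ray with conditional probability at least $c$.

Let $I_1,I_2,I_3$ be the arcs between consecutive labeled samples of different classes, and let $s_e=|I_e|$. For small $\zeta$, the consistent classifiers are those with $\phi\in I_1\times I_2\times I_3$. Condition on the initial labels. By absolute continuity, it suffices to treat a target that is uniform on the initial product. Its posterior is then always uniform on the current product.

**Step 1: position of the rays.** Let $d_e$ be the distance from $\phi_e$ to the nearer end of $I_e$. Each class occupies an arc of length at most $\pi-c$, so the least constraint of each pair comes from that end. The normalized margin is therefore

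$$\min_e\ \omega_e(\phi)\sin d_e .$$

Number the arcs so that $I_1$ is shortest. We claim that the maximizer satisfies

$$d_1\ge cs_1,\qquad\text{and}\qquad d_2,d_3\le C_0s_1\ \text{ whenever }\ s_2,s_3\ge C_0s_1 .\tag{4}$$

The first bound follows by comparison with the three midpoints. For the second, choose $C_0$ so that $d_e>C_0s_1/3$ makes term $e$ larger than term 1. Suppose $d_2>C_0s_1$.

By genericity, moving $\phi_2$ by a small amount $h$ in the right direction increases $\log\omega_1$ by at least $ch$. If term 3 is not minimal, this improves the margin. If it is minimal, then $d_3<s_3/2$, and we also move $\phi_3$ inward by $c'h$. For a small constant $c'$, term 1 still increases. The logarithm of term 3 increases by at least $(c'\cot d_3-C)h+o(h)$, which is positive because $d_3\le\zeta$. Either case contradicts optimality. The argument for $d_3$ is the same.

If $s_1\ge C/m$, a query within $1/m$ of ray 1 multiplies $s_1$ by at most $1-c$, by Eq. 4. So, while $I_1$ is shortest,

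$$\mathbb E[s_1(t+1)\mid\text{past},W^*]\le(1-c)s_1(t)+C/m .\tag{5}$$

**Step 2: freezing.** Suppose that the true rays 2 and 3 are at distance at least $\gamma$ from the ends of their arcs, and that $s_1\le\gamma/C_0$. Restart time at zero and put

$$Y_t=\sum_{j\le t}\big(C_0s_1(j)+o_j\big).$$

As long as $Y_t\le\gamma/2$, each end of $I_2$ and $I_3$ has moved by at most $Y_t$ after query $t$. Indeed, by induction $s_2,s_3\ge\gamma$ before that query, so Eq. 4 applies. A query in one of these arcs is then within $C_0s_1(t)+o_t$ of an end. It lies on the same side of the true ray as that end, and replaces it.

During this period ray 2 is at least $\gamma/2$ from its true position. Sum Eq. 5 up to the first time that $Y_t>\gamma/2$, and apply Markov's inequality. This gives

$$\mathbb P\Big[s_2,s_3\ge\gamma\text{ and }\operatorname{err}_t\ge\frac{\gamma}{4\pi}\text{ for all }t<T\Big]\ge1-\frac{C\,(s_1(0)+T/m)}{\gamma}.\tag{6}$$

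**Step 3: one arc gets far ahead.** Fix a small $\lambda>0$. Call a state *lopsided* if the shortest arc is at most $\lambda^2$ times each of the others.

Start from any state, and put $\gamma=\min(s_2,s_3)/3$. With probability $1/9$, the true rays 2 and 3 lie in the middle thirds of their arcs. With further probability at least $c^k$, the next $k$ queries are all within $1/m$ of ray 1. For a constant $k$, this makes $s_1/\gamma$ so small that Step 2 applies and the first error term in Eq. 6 is at most $1/8$.

By Eqs. 5 and 6, the state is then lopsided after a further $O(\log(1/\lambda))$ steps, with probability at least $1/2$. This requires only that $m$ be large in terms of $\lambda$ and the initial arc lengths. Repeating the trial, there is $T_0=T_0(\lambda)$ such that a lopsided state occurs by time $T_0$, except with probability $\lambda$, unless an arc becomes too short for the given $m$.

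To exclude the latter, fix the algorithm's randomness. There are at most $3^{T_0}$ label sequences up to time $T_0$, and so boundedly many possible queries and rays. Hence there is $s_*=s_*(\lambda)>0$ such that, except with probability $\lambda$, no labeled sample and no learned ray comes within $s_*$ of a true ray by time $T_0$. On this event all arcs have length at least $s_*$, and $\operatorname{err}_t\ge cs_*$ for $t\le T_0$. Take $m$ large in terms of $\lambda$ and $s_*$.

**Step 4: conclusion.** At the first lopsided state, put $\gamma=\lambda\min(s_2,s_3)$. The posterior is uniform, so Step 2 applies except with probability $4\lambda$. We have $s_1/\gamma\le\lambda$, and $\gamma\ge\lambda s_*$ outside the exceptional event above.

Apply Eq. 6 with $T=\lfloor\epsilon m\rfloor+1$. The total failure probability is at most $C\lambda+C\epsilon/(\lambda s_*)$. Choosing first $\lambda$ and then $\epsilon$ proves part 1. For $m=\infty$, Eq. 6 holds for every $T$, and letting $\lambda\to0$ proves part 2. ∎

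### A.3 Proof of Theorem 2

Let $v,f_1,\dots,f_k$ be orthonormal vectors in $\mathbb R^d$. A set of unit vectors *brackets $v$ at scale $s$* if, for each $i$ and each sign, it contains an $x$ with

$$s\le\langle v,x\rangle\le2s,\qquad |x\mp f_i|\le1/(2\sqrt d).$$

**Lemma 1** *If $z\in\operatorname{span}(f_i)$ and $\langle\alpha v+z,x\rangle\ge-\xi$ for all these $x$, then $|z|\le2\sqrt d\,(2s\alpha_++\xi)$.*

*Proof.* Choose $i$ with $|\langle z,f_i\rangle|\ge|z|/\sqrt d$. One of the two corresponding vectors has $\langle z,x\rangle\le-|z|/(2\sqrt d)$. ∎

#### A.3.1 The Trap

A constraint is *primary* if it compares classes 1 and 2 and comes from $\mathcal L_0$ or from a query on facet 12. All other constraints are *secondary*. Every constraint is affine in $(u,b)$ and 1-Lipschitz in $u$. Primary constraints depend only on $u$.

Write $W^*=(U,b^*)$, and let $\mathcal F_t$ be generated by $b^*$ and the history before query $t$. The following quantities are $\mathcal F_t$-measurable.

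- $V_t$ is the set of $(u,b)$ at which all constraints are nonnegative.
- $P_t$ is the set of $u$ at which the primary constraints are nonnegative. Its diameter is $\eta_t$ and its inradius is $r_t$.
- Given a number $\gamma_0>0$, let $\gamma_{t+1}$ be the smaller of $\gamma_t$ and the minimum over $P_{t+1}\times\{b^*\}$ of the secondary constraints added by query $t$.

**Lemma 2** *For $S\ge1$ and $\delta>0$ there is $H=H(d,\Lambda,S,\delta)$ with the following property. Let $\gamma_0$ be sufficiently small, depending also on $\bar W$. Suppose that*

- *(T1) every classifier consistent with $\mathcal L_0$ lies, after scaling, in $\Omega$;*
- *(T2) all initial secondary constraints are at least $\gamma_0$ on $P_0\times\{b^*\}$;*
- *(T3) $\eta_0\le Sr_0$ and $\eta_0\le\gamma_0/H$;*
- *(T4) $\max_{V_0}\|W\|\le(1+S\gamma_0)\min_{V_0}\|W\|$.*

*Then, given $\mathcal F_0$, Eq. 1 holds with $1/\gamma_0$ in place of $n$, with probability at least $1-5\delta$.*

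*Proof.* In this proof $c,C$ depend only on $d,\Lambda,S,\delta$, while $\bar c,\bar C$ may also depend on $\bar W$.

Since $\bar a$ is the shortest side, we may take $\Omega$ so small that, throughout it,

$$|u|\le\tfrac12,\qquad\langle b,b'\rangle>0,\qquad\|W\|^2\le7\min(|b|,|b'|)^2,$$

and $\|W\|$ varies by a factor of at most 2. Let $\tau=\min\{t:\gamma_t<2\eta_t\}$. A query is a *surprise* if its label is neither of the two classes tied under $W_t$. If query $t$ is not a surprise, then $W_t\in V_{t+1}$.

**Step 1: facet 12 converges quickly.** We check the hypotheses of Theorem 3 with $k=d-1$.

For $t<\tau$, all of $P_t\times\{b^*\}$ is consistent with the labels and lies in $\Omega$. So $U$ is uniform on $P_t$.

On $P_t$, the least primary constraint lies between $\frac12\operatorname{dist}(u,\partial P_t)$ and $\operatorname{dist}(u,\partial P_t)$. Indeed, a constraint whose gradient in $u$ has norm below $1/2$ has value at least $1/2$ there. Compare $W_t=(u_t,b_t)$ with the point formed by an incenter of $P_t$ and $b^*$. This gives

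$$r_t/4\le\mu(W_t)\le\operatorname{dist}(u_t,\partial P_t)\le\eta_t .\tag{7}$$

A query on facet 12 that is not a surprise cuts $P_t$ through $u_t$. The normal of the cut is the normalized projection of $x_t$ on $e^\perp$. Up to sign, the facet covers a whole great sphere, so this normal has density bounded above and below. A surprise has conditional probability at most $\bar C\operatorname{diam}\Omega\le\zeta$.

Theorem 3 now shows that, except with probability $\delta$,

$$\eta_t\le K\eta_0e^{-\log^4(t+2)}\qquad(t<\tau).\tag{8}$$

**Step 2: the learner nearly minimizes the norm.** Define the concave function $\psi$ and its maximum by

$$\psi(W)=1-\|W\|/\|W^*\|,\qquad\beta_t=\max_{V_t}\psi .$$

By (T4), $\beta_t\le\beta_0\le S\gamma_0$. The smaller of the errors of facets 13 and 23 is measured by

$$D(W)=\min\{\operatorname{dist}(b^*,\mathbb Rb),\ \operatorname{dist}(b'^*,\mathbb Rb')\}.$$

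We claim that, for $s<\tau$,

$$W\in V_s\ \text{ and }\ D(W)\le\gamma_s/2\quad\Longrightarrow\quad\beta_s\ge\psi(W)+c_0\gamma_s .\tag{9}$$

By symmetry, assume that the first distance is at most $\gamma_s/2$. The projection of $b^*$ on $\mathbb Rb$ is a multiple of $b$ with coefficient in $[1/2,2]$. So every constraint comparing classes 1 and 3 is at least $\gamma_s/4$ at $W$.

Move $w_3$ toward $w_2$ by the fraction $\theta=\gamma_s/8$. This fixes $a$, replaces $b'$ by $(1-\theta)b'$, and replaces $b$ by $(1-\theta)b-\theta a$. All constraints stay nonnegative. The squared norm changes by

$$-2\theta\langle b,b'\rangle-2\theta(1-\theta)|b'|^2\le-\theta\|W\|^2/7 .$$

This proves Eq. 9. Taking $W=W^*$ also gives $\beta_s\ge c_0\gamma_s$.

Now let $t<\tau$, let $(u,b)$ maximize $\psi$ on $V_t$, and put $\lambda=2\eta_t/\gamma_t\le1$. Consider the point

$$\big(u_t,\ (1-\lambda)b+\lambda b^*\big).$$

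Its primary constraints equal those of $W_t$. Its secondary constraints are at least $-\eta_t+\lambda\gamma_t=\eta_t$, which is at least $\mu(W_t)$ by Eq. 7. By optimality of $W_t$, its norm is therefore at least $\|W_t\|$. The norm is convex and $\sqrt2$-Lipschitz in $u$, so

$$\psi(W_t)\ge(1-\lambda)\beta_t-2\eta_t\ge(1-C\eta_t/\gamma_t)\,\beta_t .\tag{10}$$

**Step 3: surprises on facet 12 are rare.** Let $J$ be the orthogonal complement of $\operatorname{span}(a^*,b^*)$. Let $v$ be the unit vector in that span with $v\perp a^*$ and $\langle v,b^*\rangle>0$. For $W\in\Omega$, write

$$b=\alpha a^*+h(v+z),\qquad z\in J,\quad h\ge\bar c .$$

If $x_j$ is a query on facet 12 and $W\in V_j$, then $|\langle a,x_j\rangle|$ and $|\langle a^*,x_j\rangle|$ are at most $\eta_j$. Hence both $\langle b,x_j\rangle/h$ and $\langle b',x_j\rangle/h$ are within $\bar C\eta_j$ of $\langle v+z,x_j\rangle$.

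Put $s_t=C_1\log(t+2)/(t+2)$, and fix an orthonormal basis $(f_i)$ of $J$. When $s_t$ is small, each query hits a given bracketing region or its negative on facet 12 with conditional probability at least $cs_t$. Take $C_1$ large and apply a union bound. Except with probability $\delta$, for every $t\ge C$ the facet-12 queries made in $[t/2,t)$, together with their negatives, bracket $v$ at scale $s_t$.

For $t<\tau$ and small $\gamma_0$, Eq. 8 gives $\bar C\eta_j<s_t$ for $j\in[t/2,t]$. A bracketing query then has label 3 exactly when $\langle v,x_j\rangle>0$. Since $W_t$ is consistent with these labels, Lemma 1 shows that its vector $z$ has $|z|\le Cs_t$.

A surprise on facet 12 at time $t$ requires $\langle b_t,x_t\rangle\le0\le\langle b^*,x_t\rangle$, and hence $|\langle v,x_t\rangle|\le Cs_t$. A query lands in this part of facet 12 with conditional probability $p_t\le Cs_t$. If $Z_t$ counts such queries before time $t$, then $\exp(Z_t-2\sum_{j<t}p_j)$ is a supermartingale.

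Let $M_t$ be the number of surprises on facet 12 before time $t$. By the maximal inequality, except with a further probability $\delta$,

$$M_t\le C\log^2(t+2)\qquad(t\le\tau).\tag{11}$$

**Step 4: the trap persists.** If $x$ is uniform on the great sphere orthogonal to $w$, then

$$\mathbb P[\,|\langle y,x\rangle|\le s\,]\le Cs/\operatorname{dist}(y,\mathbb Rw).\tag{12}$$

Apply this with $y$ a side of $W^*$ and $w$ a side of $W_t$. For sides belonging to different pairs of classes, the distance is at least $\bar c\ge\gamma_0$. Hence, except with probability $\delta$, every secondary constraint added at any time $t$ has value at $W^*$ at least

$$4c_1\min\{D(W_t),\gamma_0\}/(t+2)^2,\tag{13}$$

where $c_1\le1$ is a small constant.

Assume Eqs. 8, 11 and 13. Put $G_t=e^{-C_2\log^3(t+2)}$, with $C_2$ so large that Eq. 11 implies

$$\big(c_1/(t+2)^2\big)^{M_t+1}\ge G_{t+1}.$$

By Eq. 8 and (T3), we can choose $H=H(d,\Lambda,S,\delta)$ to make

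$$\varepsilon:=\sum_{t<\tau}\frac{\eta_t}{\gamma_0G_{t+1}^2}$$

smaller than any prescribed constant. We prove the following by induction on $t$: $\gamma_t\ge\gamma_0G_t$, $t<\tau$, and all surprises before time $t$ were on facet 12.

Assume this up to time $t$. Let $s\le t$ be the time just after the last surprise, or $s=0$ if there was none. For $s\le j<t$ we have $\beta_{j+1}\ge\psi(W_j)$. Eq. 10 and $\gamma_s\ge\gamma_j\ge\gamma_0G_j$ give

$$\psi(W_t)\ge\beta_s-CS\gamma_0\sum_{j=s}^t\frac{\eta_j}{\gamma_j}\ge\beta_s-CS\varepsilon\gamma_s>\beta_s-c_0\gamma_s .$$

By Eq. 9, $D(W_t)>\gamma_s/2$.

By Eq. 13, the new secondary constraints are at least $2c_1\gamma_s/(t+2)^2$ at $W^*$. Moving $u$ within $P_t$ lowers them by at most $\eta_t$. Moreover $\eta_t\le\varepsilon\gamma_0G_{t+1}^2\le\varepsilon c_1\gamma_s/(t+2)^2$. The same reasoning applied at each time since $s$, so

$$\gamma_{t+1}\ge c_1\gamma_s/(t+2)^2 .$$

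There are $M_t+1$ stretches between surprises. Multiplying these bounds over them gives $\gamma_{t+1}\ge\gamma_0G_{t+1}>2\eta_t$. Thus $t+1<\tau$.

Finally, a surprise on facet 13 or 23 would add a secondary constraint that depends only on $u$ and is nonpositive at $u_t$. Its value at $U$ would be at most $\eta_t$, which contradicts the bound just proved. This completes the induction.

**Step 5: the error.** The directions of the three sides determine a classifier in $\Omega$ in a Lipschitz way. So Eq. 2 gives

$$\operatorname{err}_t\ge\bar c\,|W_t-W^*|\ge\bar c\,\psi(W_t).$$

Since $\psi(W_t)\ge\beta_t/2\ge c\gamma_0G_t$, the second bound of Eq. 1 follows.

For the first bound, define $\pi_t$ as follows. If query $t$ is a surprise on facet 12, let $\pi_t$ be the largest $\pi\le1$ with $W^*+\pi(W_t-W^*)\in V_{t+1}$. Otherwise let $\pi_t=1$. By concavity, $\beta_{t+1}\ge\pi_t\psi(W_t)$. Together with Eq. 10 and the smallness of $\varepsilon$, this yields

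$$\operatorname{err}_T\ge\bar c\,\gamma_0\prod_{t<T}\pi_t .$$

If $\pi_t\le y<1$, one of the two new constraints is at most $2y|W_t-W^*|$ at $W^*$. By Eq. 12, this has conditional probability at most $\bar Cy\operatorname{err}_t$. Integrating the tail gives

$$\mathbb E[\pi_t^{-1/2}\mid\mathcal F_t,U]\le1+\bar C\operatorname{err}_t .$$

Put $E_T=\sum_{t<T}\operatorname{err}_t$. Then $e^{-\bar CE_T}\prod_{t<T}\pi_t^{-1/2}$ is a supermartingale. Except with probability $\delta$, it never exceeds $1/\delta$. In that case

$$\operatorname{err}_T\ge\bar c\,\gamma_0\,e^{-2\bar CE_T}\qquad\text{for all }T .$$

Hence $e^{2\bar CE_{T+1}}-e^{2\bar CE_T}\ge\bar c\gamma_0$. Summing gives $E_T\ge\bar c\log(1+\gamma_0T)$. ∎

#### A.3.2 A Random Initial Set Enters the Trap

For each pair $ij$, let $v_{ij}$ be the unit vector along $w_i^*-w_j^*$. Choose an orthonormal basis $(f_l)$ of $v_{ij}^\perp$ whose vectors all have inner product $1/\sqrt{d-1}$ with the center of facet $ij$.

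For small $s$, a point in the bracketing region near $f_l$ has label $i$. The negative of a point in the region near $-f_l$ has label $j$. This gives $2(d-1)$ regions for the pair, each of measure $\asymp s$ and away from the junction. Say that the pair is *resolved at scale $s$* if $\mathcal L_0$ meets all of them. By Lemma 1, every consistent classifier then has

$$\angle(w_i-w_j,\,v_{ij})\le Cs .$$

Say that the pair is *clear at scale $s$* if $|\langle v_{ij},x\rangle|\ge s$ for every initial sample $x$.

If all pairs are resolved at scale $O(1/n)$, then (T1) holds unless $W^*$ is within $O(1/n)$ of $\partial\Omega$. The latter has probability $o(1)$.

**Part 2.** There is $S_0=S_0(d,\delta)$ such that, with probability at least $1-\delta$, every pair is resolved at scale $S_0/n$ and clear at scale $1/(S_0n)$. Then

$$r_0\ge1/(S_0n),\qquad\eta_0\le CS_0/n .$$

Since $|b^*|,|b'^*|\ge1/(3\kappa)$, the secondary constraints are at least $1/(3\kappa S_0n)$ at $W^*$. Put $\gamma_0=1/(4\kappa S_0n)$.

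All angles of the acute triangle have sine at least $c\kappa$, and they vary by at most $CS_0/n$ over $V_0$. By the law of sines, $\log\|W\|$ varies by at most $CS_0/(\kappa n)$. So (T4) and the first half of (T3) hold with $S=CS_0^2$, which does not depend on $\kappa$.

Finally, $\eta_0/\gamma_0\le CS_0^2\kappa$. For $\kappa\le\kappa_0(d,\Lambda,\delta)$ this gives (T2) and the second half of (T3). Apply Lemma 2 and rescale $\delta$.

**Part 1.** Fix a large constant $H'$. Consider the event that pairs 13 and 23 are both resolved and clear at scale $1/n$, while pair 12 is resolved and clear at scale $1/(H'n)$.

This event requires a sample in each of $6(d-1)$ disjoint regions of measure $\Theta(1/n)$. It also requires no sample in a set of measure $O(1/n)$ disjoint from these regions. Its probability is therefore bounded below, uniformly in large $n$.

On this event, $r_0\ge1/(H'n)$ and $\eta_0\le C/(H'n)$. Put $\gamma_0=1/(4\kappa n)$. As before, (T4) and the first half of (T3) hold, now with an $S$ that depends on $\bar W$ but not on $H'$. Taking $H'$ large gives the remaining conditions. Apply Lemma 2 with $\delta=1/10$. ∎

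### A.4 Proof of Theorem 3

In Steps 1–3, the constants $c,C$ depend only on $k$ and $\Lambda$. We choose a large $A$, set $\zeta=1/A$, and then choose a much larger $B$. Put $R_t=|u_t-U|$ and $\mathcal G_t=\mathcal F_t\vee\sigma(U)$. Only times $t<\tau$ are counted.

The idea is that a cut thins $P_t$ near $U$ with probability of order $r_t/R_t$. The center advances faster than this thinning by a factor of order $\log A$, so needles do not persist.

**Step 1: time spent at one scale.** Let $R\ge Ar$. We claim that, from any $\mathcal G$-stopping time onward,

$$\mathbb E\,\#\{t:\ r_t\ge r,\ R\le R_t\le8R\}\le\frac{CR}{r\log A}.\tag{14}$$

Let $w_t(\theta,y)$ be the mean width of the section of $P_t\cap B(U,9R)$ by the hyperplane $\langle\theta,\cdot-U\rangle=y$, measured within that hyperplane. Define

$$\Phi_t=\iint f\big(w_t(\theta,y)\big)\,dy\,d\nu(\theta),\qquad f(w)=\Big(1-\sqrt{r/(16w)}\Big)_+ ,$$

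where empty sections contribute zero. Then $0\le\Phi_t\le18R$, and $\Phi_t$ is nonincreasing. It suffices to show that each counted step lowers $\Phi_t$ by at least $cr\log A$ in conditional expectation.

Fix $\theta$ within angle $\pi/3$ of $u_t-U$. Write $w(x)$ for the mean width of the section whose hyperplane is at distance $x$ from $u_t$, on the side of $U$. The function $w$ is concave and nonnegative on $[0,R/2]$. Since $w(0)\ge r/2$, we have $w\ge r/4$ on $[0,R/4]$.

Suppose $x\le R/4$ and $x/\sqrt A\le w(x)\le144x$. The section then lies within $Cx$ of $u_t$, and its diameter is comparable to $w(x)$. Consider cuts whose trace on the section crosses the middle third of a diameter, with normal within a small fixed angle of that diameter. Either resulting piece has mean width at most $(1-c)w(x)$, because its width falls by a fixed fraction in all directions near the diameter.

Write the normal of a cut as a multiple of $g'+\xi\theta$, with $g'\perp\theta$ a unit vector. For each $g'$ in a fixed cap, the admissible values of $\xi$ contain an interval of length $cw(x)/x$ inside $[-C,C]$. Such a cut therefore has probability at least $cw(x)/x-\zeta\ge c'w(x)/x$, for large $A$. The expected decrease of $f$ on this section is thus at least

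$$c\sqrt{r\,w(x)}\,/\,x .\tag{15}$$

Let $X$ be the largest $x\le R/4$ with $w(x)\ge x/\sqrt A$. There are two cases.

- If $X<R/4$, concavity gives $x/\sqrt A\le w(x)\le2w(X)=2X/\sqrt A$ for $x\le X$. Integrating Eq. 15 over $[2X/\sqrt A,X]$ gives at least $cr\log A$.
- If $X=R/4$, integrating over $[R/8,R/4]$ gives at least $c(rR/\sqrt A)^{1/2}\ge crA^{1/4}$.

Integrating over $\theta$ proves Eq. 14.

**Step 2: the total weight of a stage.** Call a time *round* if $\eta_t\le Br_t$. A *stage* with parameter $N$ begins at an $\mathcal F$-stopping time $t_0<\tau$ with $\eta_{t_0}\le2^Nr_{t_0}$. It ends at the first time $t_1$ that is round, or equals $\tau$, or has $r_{t_1}\le2^{-N}r_{t_0}$.

Each cut removes volume at least $cr_t^k$, and each step makes a cut with probability at least $c$. So stages are almost surely finite. We claim that

$$\mathbb E\Big[\sum_{t_0\le t<t_1}\frac{r_t}{R_t}\ \Big|\ \mathcal F_{t_0}\Big]\le\frac{CN}{\log A}.\tag{16}$$

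Partition space into at most $C$ cones $\Theta$ with apex $U$ and angular diameter at most $1/10$. Let

$$\ell_\Theta(t)=\sup\{|y-U|:y\in P_t\cap\Theta\}.$$

Each $\ell_\Theta$ is nonincreasing.

*Far steps, with $R_t\ge8Ar_t$.* Let $\Theta$ contain $u_t$. With probability at least $c$, a cut is made with normal within angle $1/10$ of $u_t-U$. After such a cut, $\ell_\Theta\le2R_t$. During the stage the relevant values of $\ell_\Theta$ span $O(N)$ dyadic scales. So the expected number of far steps with $\ell_\Theta\ge4R_t$ is at most $CN$. They contribute at most $CN/A$.

Group the other far steps by $\Theta$ and by the dyadic scales of $r_t$ and $\ell_\Theta(t)$. Both quantities are monotone, so at most $CN$ groups occur. Within a group, $r_t\in[r,2r)$ and $R_t\in[R,8R]$ for some $R\ge Ar$. Apply Eq. 14 from the first step of each group. Each group contributes at most $C/\log A$ in expectation.

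*Near steps, with $R_t<8Ar_t$.* Since $U$ is uniform on $P_t$ and $k\ge2$,

$$\mathbb E\Big[\frac{r_t}{R_t}\,\mathbb I[R_t<8Ar_t]\ \Big|\ \mathcal F_t\Big]\le\frac{CA^kr_t^k}{\operatorname{vol}P_t}.$$

Choose an $\mathcal F_t$-measurable point $y_t\in P_t$ with $|y_t-u_t|\ge\eta_t/2$, and let $\hat y$ be the direction of $y_t-u_t$. Call step $t$ *decisive* if

- $U\in B(u_t,r_t/4)$ and $\langle U-u_t,\hat y\rangle\le-r_t/8$, and
- a cut is made with normal within angle $1/10$ of $\hat y$.

Given $\mathcal F_t$, this has probability at least $cr_t^k/\operatorname{vol}P_t$.

A decisive step lowers $\ell_\Theta$, for the cone containing $y_t$, from at least $Br_t/4$ to at most $r_t$. So a stage has at most $CN/\log B$ decisive steps. Near steps therefore contribute at most $CA^kN/\log B$. Choosing $\log B\ge A^k\log A$ proves Eq. 16.

**Step 3: most stages succeed.** A stage *fails* if $t_1<\tau$ and $t_1$ is not round. Let $q_t=\operatorname{dist}(U,\partial P_t)\le r_t$. Given $\mathcal G_t$, a cut passes within $s$ of $U$ with probability at most $Cs/R_t$. Hence

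$$\mathbb E[\log(q_t/q_{t+1})\mid\mathcal G_t]\le Cr_t/R_t .$$

By Eq. 16, the conditional expectation of $\log(q_{t_0}/q_{t_1})$ is at most $CN/\log A$.

Shrinking $P_{t_0}$ about an incenter shows that $q_{t_0}\ge2^{-N/2}r_{t_0}$, except with probability $k2^{-N/2}$. Failure forces $q_{t_1}\le2^{-N}r_{t_0}$. By Markov's inequality, the stage fails with conditional probability at most

$$C/\log A+k2^{-N/2}.$$

Fix $A$, and then $N_0\ge3$, so that this is at most $3^{-20}$ for all $N\ge N_0$ and so that $2^{N_0}\ge\max(S,8B)$.

**Step 4: conclusion.** Constants may now depend on $S$ and $\delta$ as well. By hypothesis 2, $r_{t+1}\ge r_t/8$. So the aspect ratio $\eta_t/r_t$ is at most $2^{3N}$ throughout a stage with parameter $N$, including its last time. After a failure, start a new stage with parameter $3N$.

Call a maximal run of non-round times an *excursion*. Each excursion starts with aspect ratio at most $2^{N_0}$. By Step 3, its aspect ratio exceeds $2^{3^iN_0}$ with conditional probability at most $3^{-20i}$. A union bound shows that, except with probability $\delta/2$, for every $j$ the $j$-th excursion has aspect ratio at most $\exp(Cj^{1/10})$.

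Suppose the aspect ratio is at most $Y$ at some time. By the volume bound in Step 2, at most $CY^k$ further cuts occur before the inradius halves. Every excursion after the first begins just after a cut made at a round time.

Now let $J\ge1$ satisfy $2^{-J}<r_t/r_0\le2^{1-J}$. By the previous paragraph, at most $CJ$ excursions have begun by time $t$. All aspect ratios so far are therefore at most $\exp(CJ^{1/10})$, and so is the number of cuts, after enlarging $C$.

Except with probability $\delta/2$, the number of cuts by time $t$ is at least $ct-C$ for all $t$. Hence $J\ge c\log^{10}(t+2)$, and

$$\eta_t\le2^{1-J}\exp(CJ^{1/10})\,r_0\le K\eta_0e^{-\log^4(t+2)} .\qquad∎$$
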